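# Logic and Learning in a Closed World

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osherson, Stob and Weinstein asked how a database might determine in advance whether it can discover, in the limit, a first-order definition of a concept in each of its countable minimal models. We show that set theory does not always settle the matter. There is a single ∀∃ sentence for which a successful scientist, computable or not, exists if and only if there are only countably many constructible reals. This database is the hardest of its kind. If it is solvable, then every recursively enumerable database is either solvable or admits a winning strategy for Nature. The set of solvable finite databases is $\Pi^1_2$-complete in that case, and $\Sigma^1_3$-complete if every set is constructible. Two restrictions make solvability invariant under forcing. One limits the database to an ∃∀ sentence. The other forbids the scientist to stabilize on a false definition in any model of the axioms, and under it a computable scientist is universal.

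## 1 Introduction

A database that plans an empirical inquiry would do well to ask first whether the inquiry can succeed. Osherson, Stob and Weinstein [17] made this question precise within the tradition of Gold [7]. A scientist watches the atomic facts of an unknown model go by, and must stabilize on a first-order definition of a target concept. When the possible worlds are the models of a recursively enumerable theory, they proved that one machine, given the axioms, succeeds whenever any scientist does. Databases, however, often attend only to their *minimal* models [14, 15]. The last section of [17] asks whether a database can foresee the outcome of inquiry under this closed world assumption. It also asks whether false convergence can be avoided, and what is the effect of supplying a scientist with nonmonotone inferences.

The present paper gives a negative answer to the first question, and measures the failure exactly. We exhibit one ∀∃ sentence whose minimal models are solvable just in case the constructible reals are countable. If ZFC is consistent, it therefore neither proves nor refutes that this inquiry can succeed. The same hypothesis is necessary and sufficient for every unsolvable database to admit a winning strategy for Nature. On the other two questions, we show that a universal machine survives if false convergence is forbidden in all models, and that otherwise not even an oracle for closed-world consequence yields one.

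Learnability was shown to be independent of ZFC for a statistical paradigm in [1], and recently for another in [2]. Those proofs vary the size of the continuum. Here the problem is a single sentence, the models are countable, and a scientist is a function on finite strings. Schlipf [19] proved that truth in all countably infinite minimal models is $\Pi^1_2$-complete, and found dependence on set theory when uncountable models are admitted. Over countable models, closed-world deduction is thus unaffected by forcing. Our results show that closed-world discovery is not.

The main construction is Theorem (6), which turns any $F_\sigma$-separation problem for $\Sigma^1_2$ sets into a finite database. It uses two devices from nonmonotonic logic, namely, fixing a predicate by adding its complement [5], and saturation [6]. The set-theoretic tools are classical. In particular, Lemma (15) adapts the tree arguments behind the dichotomies of [11, 12]; see [4] for their modern form. The use of demons to witness unsolvability follows Kelly [13].

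## 2 Paradigm

### 2.1 Language and models

Vocabularies are finite, and include identity and a distinguished unary predicate $C$. By $\mathcal L(x)$ we denote the formulas in which $C$ does not occur and just $x$ is free. "Model" means countable model. A formula $\varphi\in\mathcal L(x)$ *defines $C$ in* $\mathcal S$ if $\mathcal S\models\forall x(Cx\leftrightarrow\varphi)$.

A *database* is a recursively enumerable theory, together with its vocabulary, and $T_i$ is the $i$th database. A *finite* database is a sentence. The terms ∀∃ and ∃∀ refer to prefixes with two blocks of quantifiers.

(1) DEFINITION: Write $\mathcal U\le\mathcal S$ if $\mathcal U$ and $\mathcal S$ have the same domain, constants and functions, and each relation of $\mathcal U$ is included in the corresponding relation of $\mathcal S$. A model $\mathcal S$ of $T$ is *minimal* if no other model $\mathcal U$ of $T$ satisfies $\mathcal U\le\mathcal S$. The class of minimal models of $T$ is denoted by $\mathrm{MIN}(T)$.

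(2) EXAMPLE: Let $T$ be $\forall x(Px\leftrightarrow\neg P'x)\wedge\forall x(Px\to Cx)$. The first conjunct prevents $P$ from shrinking. In some models of $T$ the concept has no definition at all, but $Px$ defines it in every minimal model.

### 2.2 Scientists, demons and success

BAS is the set of atomic and negated atomic formulas, and SEQ is the set of finite sequences over BAS. Let $g$ map the variables $v_0,v_1,\dots$ onto the domain of $\mathcal S$. An *environment for* $\mathcal S$ *via* $g$ is an ω-sequence $e$ that lists exactly the members of BAS true in $\mathcal S$ under $g$. It determines $\mathcal S$ up to isomorphism. Its initial segment of length $j$ is $\bar e_j$.

(3) DEFINITION:

(a) A *scientist* is any function $\Psi:\mathrm{SEQ}\to\mathcal L(x)$. It *converges to* $\varphi$ on $e$ if $\Psi(\bar e_j)=\varphi$ for all large $j$.

(b) $\Psi$ *solves* $\mathcal S$ if on every environment for $\mathcal S$ it converges to a formula that defines $C$ in $\mathcal S$. A class is *solvable* if one scientist solves all its members.

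(c) A *demon for* $T$ is a function that answers each finite list of conjectures $\varphi_0,\dots,\varphi_j$ with a datum $e(j)$, and has the following property. For every infinite list of conjectures, $e$ is an environment for some $\mathcal S\in\mathrm{MIN}(T)$, and the conjectures do not converge to a formula that defines $C$ in $\mathcal S$.

If $T$ has a demon then $\mathrm{MIN}(T)$ is unsolvable.

Let $E(T)$ be the set of environments for minimal models of $T$. Let $G_\varphi$ be the set of environments for models in which $\varphi$ defines $C$. Each $G_\varphi$ is arithmetical. For a database $T$, the set $E(T)$ is $\Pi^1_1$, since minimality quantifies universally over relations. Consequently, "$T$ has a demon" is a $\Sigma^1_2$ statement, and "$\mathrm{MIN}(T)$ is solvable" is $\Sigma^1_3$.

For a tree $U\subseteq\mathrm{SEQ}$, let $[U]$ be its set of infinite branches. Call $(U,\varphi)$ *safe for* $T$ if $[U]\cap E(T)\subseteq G_\varphi$. This is a $\Pi^1_2$ property of the pair.

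(4) LEMMA: Suppose that the pairs $(U_n,\varphi_n)$, $n\in\omega$, are safe for $T$, and that $E(T)\subseteq\bigcup_n[U_n]$. Then $\mathrm{MIN}(T)$ is solved by a scientist computable from the sequence of pairs.

*Proof:* On $\sigma$, conjecture $\varphi_n$ for the least $n\le \mathit{length}(\sigma)$ with $\sigma\in U_n$, if there is one. On $e\in E(T)$ this converges to $\varphi_n$ for the least $n$ with $e\in[U_n]$. ■

### 2.3 Facts from set theory

$\mathbf L$ is the constructible universe. A *real* is a member of $2^\omega$, or an object coded by one. All pointclasses are lightface. We rely on the following theorems of ZFC. For (a), (b) and (d), see [9, 16]. Part (c) is due to Guaspari, Kechris and Sacks; see [10].

(5) FACTS:

(a) (Shoenfield) A $\Sigma^1_2$ statement with constructible parameters has the same truth value in $\mathbf L$, in the universe, and in every forcing extension. Every $\Pi^1_1$ set is the projection of a tree on $\omega\times\omega_1$ that belongs to $\mathbf L$, uniformly in its index.

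(b) The constructible reals are well-ordered by a $\Sigma^1_2$ relation $<_{\mathbf L}$ whose proper initial segments are countable. If $H$ is $\Sigma^1_2$, then so is $\{z\in\mathbf L\mid H(y)\text{ for all }y<_{\mathbf L}z\}$, uniformly.

(c) There is a $\Pi^1_1$ set $\mathcal Q$ of reals with no perfect subset, such that a real is constructible if and only if it is recursive in a member of $\mathcal Q$.

(d) A $\Sigma^1_1(y)$ set with no perfect subset is included in the range of a sequence hyperarithmetical in $y$.

## 3 Databases that express separation problems

### 3.1 Overview

A set of reals is $F_\sigma$ if it is a countable union of closed sets. It *separates $A$ from $B$* if it includes $A$ and is disjoint from $B$.

(6) THEOREM: From indices for $\Sigma^1_2$ sets $A,B\subseteq2^\omega$ one can compute a relational ∀∃ sentence $T(A,B)$ such that:

(a) $C$ is definable in every minimal model of $T(A,B)$;

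(b) $\mathrm{MIN}(T(A,B))$ is solvable if and only if some $F_\sigma$ set separates $A$ from $B$;

(c) if $\Psi$ solves $\mathrm{MIN}(T(A,B))$, the separating set can be chosen arithmetical in $\Psi$.

The sentence depends only on the indices, so (a)–(c) hold of the same sentence in every universe of sets.

The idea is to display a real $X$ in the data. If $X\in A$, the concept has a fixed definition that no finite data refute. If $X\in B$, the concept is one of countably many sets that the rest of the model does not determine. Minimality enforces membership in $A$ or $B$.

### 3.2 The axioms

Choose $\Pi^1_1$ sets $A_0,B_0$ with
$$A=\{X\mid\exists V\,(X,V)\in A_0\},\qquad B=\{X\mid\exists W\,(X,W)\in B_0\}.$$
Replace $B_0$ by the set of $(X,W)$ such that $(X,W')\in B_0$ for some tail $W'$ of $W$. This set is still $\Pi^1_1$ and has the same projection. Now every $X\in B$ has a witness $W$ with any prescribed initial segment.

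The *fixed predicates* are ternary Add and Mul, binary $M$ and $R$, and unary $X$, $V$ and $W$. For $c\in2^\omega$, let $C_c=\{2t+c(t)\mid t\in\omega\}$. Let $\operatorname{dom}R=\{n\mid\exists m\,Rnm\}$. Let $\Phi$ be the following statement about the fixed predicates and $C$.

(7) Up to isomorphism, the domain is ω, Add and Mul are the graphs of addition and multiplication, $M$ is the symmetric relation that pairs each $2t$ with $2t+1$, and $C=C_c$ for some $c$. Moreover, at least one of the following holds:

(A) $(X,V)\in A_0$ and $C=\operatorname{dom}R$;

(B) $(X,W)\in B_0$ and $c$ is eventually zero.

Using the second-order induction axiom, $\Phi$ can be written as a universal second-order sentence. Put its negation in Skolem normal form by naming subformulas. This yields auxiliary predicates $Z_0,\dots,Z_r$ and a relational ∀∃ sentence $\chi$ such that a structure falsifies $\Phi$ just in case it has an expansion satisfying $\chi$. We reserve $Z_0$ for a copy of the concept, and include $\forall y(Z_0y\leftrightarrow Cy)$ in $\chi$.

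Add a predicate $P'$ for each fixed predicate $P$, and a unary predicate $F$. Then $T(A,B)$ is the conjunction of the following axioms, which can be written as one ∀∃ sentence.

(8) (a) $\forall\bar y(P\bar y\leftrightarrow\neg P'\bar y)$, for each fixed $P$;

(b) $\forall x\exists y\,Mxy\ \wedge\ \forall xy(Mxy\to(Cx\leftrightarrow\neg Cy))$;

(c) $\forall xy(Fx\to Fy)$;

(d) $\forall x\bar y(Fx\to Z_j\bar y)$, for each $j\le r$;

(e) $\forall x(Fx\vee\chi)$.

Call a model of (8) *flagged* if $F$ is the whole domain. In a flagged model all the $Z_j$ are full, so they carry no information. In an unflagged model $F$ is empty and $\chi$ holds.

(9) LEMMA: A flagged model of $T(A,B)$ is minimal if and only if it satisfies $\Phi$.

*Proof:* Let $\mathcal S$ be flagged, and let $\mathcal U\le\mathcal S$ be a model of (8). By (8)a, the two models agree on every $P$ and $P'$.

They also agree on $C$. For suppose that $a\in C^{\mathcal S}-C^{\mathcal U}$, and choose $b$ with $Mab$. By (8)b, $b\notin C^{\mathcal S}$. So neither $a$ nor $b$ is in $C^{\mathcal U}$, and $\mathcal U$ violates (8)b.

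If $\mathcal U$ is flagged, then $\mathcal U=\mathcal S$ by (8)d. Otherwise $\mathcal U\models\chi$, so $\Phi$ fails in $\mathcal S$. Hence $\Phi$ implies minimality.

Conversely, if $\Phi$ fails in $\mathcal S$, empty $F$ and reinterpret the $Z_j$ so as to satisfy $\chi$. The result is a model of (8) strictly below $\mathcal S$. ■

Part (a) of Theorem (6) follows. In an unflagged model, $Z_0x$ defines $C$. In case (A), $\exists y\,Rxy$ does. In case (B), $C_c$ differs finitely from the even numbers, so it has a definition $\eta_c$ in terms of Add and Mul that can be computed from the finite set $\{t\mid c(t)=1\}$.

### 3.3 Separation implies solvability

Suppose that $\bigcup_nK_n$ separates $A$ from $B$, with each $K_n$ closed. Consider the following hypotheses about a minimal model, each paired with a conjecture.

| Hypothesis | Conjecture |
|---|---|
| unflagged | $Z_0x$ |
| flagged, and $X\in K_n$ (one for each $n$) | $\exists y\,Rxy$ |
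| flagged, and $c=d$ (one for each eventually zero $d$) | $\eta_d$ |

By Lemma (9), every minimal model satisfies one of these hypotheses. Each hypothesis guarantees its conjecture. For the second row, this is because $X\in K_n$ excludes case (B).

Every false hypothesis is refuted by finite data. One datum about $F$ shows whether the model is flagged. In a flagged minimal model, the data identify names for $0$ and $1$ through the facts $\mathrm{Add}(v,v,v)$ and $\mathrm{Mul}(v,v,v)$ and their negations. They then identify a name for each number through Add. So they reveal longer and longer initial segments of $X$ and $c$.

Thus the sequences that do not refute a given hypothesis form a tree, which is safe when paired with the corresponding conjecture. The branches of these trees cover $E(T(A,B))$, and Lemma (4) applies.

### 3.4 Solvability implies separation

Suppose that $\Psi$ solves $\mathrm{MIN}(T(A,B))$. Let $\mathcal P$ be the compact space of triples $p=(W,c,R)$ with $\operatorname{dom}R\subseteq C_c$. The triples with $\operatorname{dom}R=C_c$ form a comeager set $\mathcal P^+$. Indeed, for each $n$, the condition "$n\notin C_c$ or $n\in\operatorname{dom}R$" is open and dense in $\mathcal P$.

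Given $X$, $V$ and $p$, let $\mathcal S(X,V,p)$ be the flagged model on ω with these interpretations and with Add, Mul and $M$ as in (7). Let $e(X,V,p)$ be its environment via $v_i\mapsto i$ that decides the atomic formulas in a fixed recursive order. This environment depends computably, hence continuously, on $(X,V,p)$.

For $k\in\omega$, $\varphi\in\mathcal L(x)$, and a nonempty basic open $O\subseteq\mathcal P$, define the closed set
$$K(k,\varphi,O)=\{(X,V)\mid \Psi(\overline{e(X,V,p)}_j)=\varphi\text{ for all }p\in O\text{ and all }j\ge k\}.$$

*These sets cover $A_0$.* Fix $(X,V)\in A_0$. For $p\in\mathcal P^+$, the model $\mathcal S(X,V,p)$ satisfies (A), so it is minimal and $\Psi$ converges on $e(X,V,p)$. Hence $\mathcal P^+$ is covered by the countably many closed sets
$$\{p\mid\Psi(\overline{e(X,V,p)}_j)=\varphi\text{ for all }j\ge k\}.$$
By the Baire category theorem, one of them includes some $O$.

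*If $(X,V)\in K(k,\varphi,O)$ then $X\notin B$.* Suppose that $X\in B$, and take $(W_0,c_0,R_0)\in O$. Choose $m$ so large that $O$ contains every member of $\mathcal P$ that agrees with this triple on arguments below $m$. Now choose:

- $W$ agreeing with $W_0$ below $m$, such that $(X,W)\in B_0$;
- $R=R_0\cap(m\times m)$;
- distinct, eventually zero $c$ and $c'$, both agreeing with $c_0$ below $m$.

Then $p=(W,c,R)$ and $p'=(W,c',R)$ lie in $O$. The models $\mathcal S(X,V,p)$ and $\mathcal S(X,V,p')$ satisfy (B), so both are minimal. Since $\Psi$ converges to $\varphi$ on an environment for each, $\varphi$ defines $C$ in both. But the two models differ on $C$ and on nothing else, a contradiction.

Project each $K(k,\varphi,O)$ to its first coordinate. By compactness the projections are closed, and they are uniformly $\Pi^0_1$ in $\Psi$. Their union separates $A$ from $B$. This proves Theorem (6). ■

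### 3.5 Behaviorally correct success

A scientist *BC-solves* a class if, in every environment for a member, all but finitely many of its conjectures define $C$. Open Question (35) of [17] asks how this criterion is related to solvability. For our databases it is always met.

(10) PROPOSITION: Some computable scientist BC-solves $\mathrm{MIN}(T(A,B))$.

*Proof:* Conjecture $Z_0x$ unless the data show the model to be flagged. In that case, suppose that they have revealed the first $t$ values of $c$. Let $d$ consist of these values followed by zeros. Let $\alpha$ be a $C$-free sentence saying that $\operatorname{dom}R$ agrees with $C_d$ below $2t$. Conjecture
$$(\alpha\wedge\exists y\,Rxy)\vee(\neg\alpha\wedge\eta_d).$$
If $C=\operatorname{dom}R$, then $\alpha$ is always true. If not, we are in case (B), and for large $t$ the sentence $\alpha$ is false and $d=c$. ■

## 4 Theorems on discovery in minimal models

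### 4.1 An independent database

For a $\Sigma^1_2$ set $D\subseteq\mathcal Q$, write $T_D$ for $T(D,\,2^\omega-\mathcal Q)$. Write $T_*$ for $T_{\mathcal Q}$.

(11) LEMMA: $\mathrm{MIN}(T_D)$ is solvable if and only if $D$ is countable. If $\Psi$ solves it, then $D$ is included in the range of a sequence hyperarithmetical in $\Psi$.

*Proof:* A countable $D$ is itself an $F_\sigma$ separating set. Conversely, by Theorem (6), a solver $\Psi$ gives a set $K$, arithmetical in $\Psi$, with $D\subseteq K\subseteq\mathcal Q$. It has no perfect subset, so (5)d applies. ■

(12) THEOREM: The ∀∃ sentence $T_*$ has a definition of $C$ in each minimal model. $\mathrm{MIN}(T_*)$ is solvable if and only if there are only countably many constructible reals. Consequently, if ZFC is consistent, it neither proves nor refutes that $\mathrm{MIN}(T_*)$ is solvable.

*Proof:* By (5)c, $\mathcal Q$ is countable just in case the set of constructible reals is. Apply Lemma (11). The condition is false in $\mathbf L$, and true after the $\omega_1$ of $\mathbf L$ is collapsed to ω. ■

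The condition also follows from the existence of a measurable cardinal [9]. By Proposition (10), $\mathrm{MIN}(T_*)$ is BC-solvable by machine in every universe. So whether this class distinguishes the two criteria is itself undecided by ZFC.

### 4.2 Mutually independent databases

The phenomenon is not confined to one statement, nor does it require collapsing cardinals.

(13) THEOREM: There is a computable sequence $T^0,T^1,\dots$ of ∀∃ sentences with the following property. For every constructible $Y\subseteq\omega$, there is a ccc forcing extension of $\mathbf L$ in which $\mathrm{MIN}(T^n)$ is solvable exactly for $n\in Y$.

*Proof:* Work in $\mathbf L$, and define $f_\xi\in\omega^\omega$ for $\xi<\omega_1$ by recursion. Let $y_\xi$ be the $<_{\mathbf L}$-least real that lists the first $\xi$ reals and all $f_\zeta$ with $\zeta<\xi$. Let $f_\xi$ be the $<_{\mathbf L}$-least function that lies in every dense open set with a code arithmetical in $y_\xi$. The $f_\xi$ are distinct. Moreover:

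(14) If a dense open $O\subseteq(\omega^\omega)^k$ has a code arithmetical in one of the first $\delta$ reals, then $O$ contains every $k$-tuple of distinct $f_\xi$ with indices at least $\delta$.

To see this, arrange the indices in increasing order and use induction on $k$. The $(k-1)$-tuples over which the section of $O$ is dense form an intersection of dense open sets of the same kind. So the section over our first $k-1$ functions is dense and open. It has a code arithmetical in $y_\xi$, where $\xi$ is the last index, and therefore contains $f_\xi$.

Let $A_n=\{f_{\omega\cdot\xi+n}\mid\xi<\omega_1\}$. The recursion is absolute for sufficiently closed countable levels of $\mathbf L$. So, by the usual argument for (5)b, the $A_n$ have uniform $\Sigma^1_2$ definitions, which define the same sets in every forcing extension.

Identify $\omega^\omega$ with the infinite subsets of ω. Let $B$ be the set of finite subsets, and let $T^n=T(A_n,B)$. An $F_\sigma$ set disjoint from $B$ is a σ-compact subset of $\omega^\omega$. So $\mathrm{MIN}(T^n)$ is solvable just in case one function eventually dominates every member of $A_n$.

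We force with a restriction of Hechler's order [8]. A condition is a pair $(s,H)$ with $s\in\omega^{<\omega}$ and $H$ a finite subset of $\bigcup_{n\in Y}A_n$. The condition $(s',H')$ extends $(s,H)$ if $s'\supseteq s$, $H'\supseteq H$, and $s'$ dominates every member of $H$ at the new arguments. Conditions with the same first coordinate are compatible, so the order is ccc. The generic function eventually dominates every member of $A_n$, for each $n\in Y$.

Let $n\notin Y$, and let $\dot g$ name a function. Take a countable elementary submodel $N$ of a large level of $\mathbf L$ that contains the order, the sequence of $f_\xi$, and $\dot g$. Let $\delta=N\cap\omega_1$, and choose $f\in A_n$ with index at least $\delta$. Suppose for a contradiction that $(s,H)$ forces $f(j)\le\dot g(j)$ for all $j\ge j_0$.

Write $H=H_0\cup\{h_1,\dots,h_k\}$, where $H_0=H\cap N$ and the $h_l$ are distinct and outside $N$. Let $O$ be the set of tuples $(u,u_1,\dots,u_k)$ for which some extension $(s',H')$ of $(s,H_0)$ has both of these properties:

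- $s'$ dominates $u_1,\dots,u_k$ at its new arguments;
- $(s',H')$ forces $\dot g(j)<u(j)$ for some $j\ge j_0$.

Then $O$ is open and belongs to $N$. It is also dense. Given initial segments of length $m\ge\max(j_0,\mathit{length}(s))$, extend $s$ to length $m$ so as to dominate them and $H_0$. Extend the condition further to decide $\dot g(m)$. Then continue each $u_l$ with zeros, and make $u(m)$ exceed the decided value.

By (14), $(f,h_1,\dots,h_k)\in O$. If $(s',H')$ witnesses this, then $(s',H'\cup H)$ extends both $(s,H)$ and $(s',H')$, a contradiction. So $A_n$ remains unbounded. ■

### 4.3 A universal scientist

We now show that $T_*$ is the hardest database that has no demon.

(15) LEMMA: Let $T$ be a database without a demon. Then every $e\in E(T)$ belongs to $[U]$ for some constructible pair $(U,\varphi)$ that is safe for $T$.

*Proof:* By (5)a, choose in $\mathbf L$ a tree $\mathcal T$ on $\mathrm{BAS}\times\omega_1$ that projects to $E(T)$, together with a sequence of trees $\mathcal R_\varphi$ that project to $E(T)-G_\varphi$. A pair $(U,\varphi)$ is safe just in case the nodes of $\mathcal R_\varphi$ with first coordinate in $U$ form a well-founded tree. For constructible $U$, this is absolute between $\mathbf L$ and the universe.

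Given a subtree $\mathcal T'$ of $\mathcal T$ and a node $\nu\in\mathcal T'$, let $U(\mathcal T',\nu)$ consist of the initial segments of first coordinates of nodes of $\mathcal T'$ that extend $\nu$. Put $\mathcal T_0=\mathcal T$. Obtain $\mathcal T_{\xi+1}$ from $\mathcal T_\xi$ by removing every $\nu$ such that $(U(\mathcal T_\xi,\nu),\varphi)$ is safe for some $\varphi$. Extensions of a removed node are also removed, so the result is a tree. Take intersections at limits. By absoluteness, the whole construction lies in $\mathbf L$. It stabilizes at some tree $\mathcal T_\infty$.

Suppose that $\mathcal T_\infty$ is empty. Given $e\in E(T)$, take a branch of $\mathcal T$ over $e$. Let $\xi$ be the first stage at which a node $\nu$ of this branch is removed. The whole branch lies in $\mathcal T_\xi$, so $e\in[U(\mathcal T_\xi,\nu)]$, as required.

Suppose instead that $\mathcal T_\infty$ is nonempty. We construct a demon. For each $\nu\in\mathcal T_\infty$ and each $\varphi$, choose
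$$e_{\nu,\varphi}\in[U(\mathcal T_\infty,\nu)]\cap(E(T)-G_\varphi).$$
The demon starts at the root $\nu$. While the conjecture remains $\varphi$, it presents $e_{\nu,\varphi}$. When the conjecture changes to $\varphi'$, the data $\sigma$ presented so far lie in $U(\mathcal T_\infty,\nu)$ and are longer than $\nu$. The demon then moves to a node $\nu'\in\mathcal T_\infty$ that extends $\nu$ and has first coordinate $\sigma$. It continues with $e_{\nu',\varphi'}$, which extends $\sigma$.

If the conjectures change infinitely often, the nodes form a branch of $\mathcal T$, so the data belong to $E(T)$. If they converge to $\varphi$, the data form some $e_{\nu,\varphi}\in E(T)-G_\varphi$. So we have a demon, contrary to hypothesis. ■

(16) THEOREM: The following are equivalent.

(a) $\mathrm{MIN}(T_*)$ is solvable.

(b) There are only countably many constructible reals.

(c) For every database $T$, either $\mathrm{MIN}(T)$ is solvable or $T$ has a demon.

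(d) The same holds for every finite database.

Moreover, if $\Psi$ solves $\mathrm{MIN}(T_*)$, then there is a function $f$ hyperarithmetical in $\Psi$ such that $\lambda\sigma f(i,\sigma)$ solves $\mathrm{MIN}(T_i)$ whenever that class is solvable.

*Proof:* Theorem (12) equates (a) and (b). Lemmas (15) and (4) show that (b) implies (c), which implies (d).

To obtain (a) from (d), it suffices to see that $T_*$ has no demon. Having a demon is $\Sigma^1_2$. It would therefore persist to a forcing extension in which the constructible reals are countable, and there it would contradict Theorem (12).

Now let $\Psi$ solve $\mathrm{MIN}(T_*)$. By Theorem (6)c, $\mathcal Q$ is arithmetical in $\Psi$. By Lemma (11) and (5)c, some $y$ hyperarithmetical in $\Psi$ lists exactly the constructible reals. By (5)a, a constructible pair is safe for $T_i$ just in case it is safe in $\mathbf L$. This can be evaluated by letting the real quantifiers range over the list $y$. So the constructible pairs safe for $T_i$ can be listed arithmetically in $y$, uniformly in $i$. Lemmas (15) and (4) give $f$. ■

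(17) COROLLARY: The dichotomy (16)c holds for all theories, recursively enumerable or not, if and only if for every real $a$ there are only countably many reals constructible from $a$. It is therefore equiconsistent, over ZFC, with the existence of an inaccessible cardinal.

*Proof:* For sufficiency, relativize Lemma (15) to a real that codes the theory.

For necessity, fix $a$. Add a unary fixed predicate to the construction of Section 3. For each $n$, add an axiom that puts anything satisfying the arithmetical definition of $n$ inside or outside this predicate, according to $a$. These axioms mention only fixed predicates, so Lemma (9) is unaffected, and $\Phi$ may now use $a$ as a parameter. The proofs of Theorems (12) and (16) then apply to the relativization of $\mathcal Q$.

The equiconsistency of the condition on reals with an inaccessible cardinal is standard [9]. ■

### 4.4 Determining feasibility in advance

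Let SOL be the set of finite databases $T$ such that $\mathrm{MIN}(T)$ is solvable. Even the complexity of this set depends on the universe. Completeness below is under many-one reductions, and all hardness results use only ∀∃ sentences.

For a $\Pi^1_2$ property $P$ of reals, put
$$D_P=\{z\in\mathcal Q\mid \text{no } y<_{\mathbf L}z\text{ satisfies }P\}.$$
By (5)b, this set is $\Sigma^1_2$, uniformly in $P$. It is countable if some constructible real satisfies $P$. Otherwise it equals $\mathcal Q$.

(18) THEOREM:

(a) If there are countably many constructible reals, SOL is $\Pi^1_2$-complete.

(b) If there are uncountably many, SOL is not $\Pi^1_2$.

(c) If every set is constructible, SOL is $\Sigma^1_3$-complete.

(d) In every case, the set of finite $T$ such that some computable scientist solves $\mathrm{MIN}(T)$ is $\Pi^1_2$-complete.

*Proof:* The class $\mathrm{MIN}(T(A,2^\omega))$ is solvable just in case $A$ is empty. When $A$ is empty, the scientist of Section 3.3 needs no sets $K_n$ and is computable. Emptiness of $\Sigma^1_2$ sets is $\Pi^1_2$-complete, which gives hardness in (a) and (d).

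The upper bound in (a) holds because, by Theorem (16), SOL is then the set of finite databases without a demon. The upper bound in (d) holds because success of a given program is $\Pi^1_2$.

Now suppose that there are uncountably many constructible reals. By Lemma (11) and (5)a,
$$T_{D_P}\in\mathrm{SOL}\iff\mathbf L\models\exists y\,P(y).$$
So the complete $\Sigma^1_3$ set of $\mathbf L$ reduces to SOL. Since SOL is $\Sigma^1_3$, this proves (c). If SOL were $\Pi^1_2$, then by (5)a that complete set would be $\Pi^1_2$ in $\mathbf L$, contradicting the hierarchy theorem there. This proves (b). ■

### 4.5 Nonmonotone opinions

One might hope to repair the universal machine of [17, 18] by letting it consult closed-world consequence in place of deduction. The relation "$\theta$ is true throughout $\mathrm{MIN}(T_i)$" is $\Pi^1_2$, so it is computable from the complete $\Sigma^1_2$ set $J\subseteq\omega$. The next theorem rules out any such repair, with no hypothesis beyond ZFC.

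(19) THEOREM: There is a ∀∃ sentence $T$ such that $\mathrm{MIN}(T)$ is solvable, but not by any scientist hyperarithmetical in $J$.

*Proof:* Write $J=\{n\mid\exists w\,N(n,w)\}$ with $N$ in $\Pi^1_1$. Call $(s,w_0,w_1,\dots)$ a *record* if $N(n,w_n)$ for every $n\in s$, and $\forall w\,\neg N(n,w)$ for every $n\notin s$. Being a record is $\Pi^1_2$, and every record has $s=J$. By (5)a there is a constructible record.

Let $P(y)$ say that $y\in\mathcal Q$, and that $y$ computes a record $(s,w_0,\dots)$ such that $y$ is not hyperarithmetical in $s$. This is $\Pi^1_2$. The hyperjump of $J$ is constructible. So by (5)c, some $y\in\mathcal Q$ computes both it and a record, and this $y$ satisfies $P$.

Hence $D_P$ is countable, and contains the $<_{\mathbf L}$-least real $y_0$ that satisfies $P$. Take $T=T_{D_P}$. By Lemma (11), $\mathrm{MIN}(T)$ is solvable, and $y_0$ is hyperarithmetical in every solver. But $y_0$ is not hyperarithmetical in $J$. ■

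## 5 Two restrictions that remove the independence

### 5.1 Simpler axioms

The order of quantifiers in Theorem (12) cannot be reversed. The next result covers, in particular, finite sets of clauses with or without function symbols.

(20) THEOREM: Let $T$ be an ∃∀ sentence. Then either a constructible scientist solves $\mathrm{MIN}(T)$ or $T$ has a demon. Hence the solvability of $\mathrm{MIN}(T)$ has the same truth value in $\mathbf L$ and in every forcing extension of the universe.

*Proof:* Write $T$ as $\exists\bar y\forall\bar z\,\rho$, with $\rho$ quantifier-free, and let $\mathcal S\models T$. Regard the relational facts about tuples from $\mathcal S$ as propositional letters, evaluating terms and identities in $\mathcal S$. Then $\mathcal S$ fails to be minimal just in case, for some tuple $\bar a$ and some true letter $p$, the set
$$\{\rho(\bar a,\bar b)\mid\bar b\text{ in }\mathcal S\}\cup\{\neg q\mid q\text{ false in }\mathcal S\}\cup\{\neg p\}$$
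is satisfiable. By propositional compactness this condition is arithmetical in $\mathcal S$. So $E(T)$ is arithmetical.

The trees in Lemma (15) can therefore be taken on $\mathrm{BAS}\times\omega$. If there is no demon, the construction yields one safe pair for each node of $\mathcal T$. These pairs form a sequence in $\mathbf L$, and Lemma (4) gives a constructible scientist. Thus solvability is equivalent in ZFC to the $\Pi^1_2$ statement that there is no demon, and (5)a applies. ■

### 5.2 Reliable scientists

A database may demand success in its minimal models while guarding against the possibility that the world is not minimal. The appropriate safeguard is a version of the reliability of Blum and Blum [3].

(21) DEFINITION: $\Psi$ is *reliable for* $T$ if, whenever it converges on an environment for any model of $T$, its limit defines $C$ in that model.

(22) THEOREM: There is a computable function $f$ such that for every $i$, the scientist $\lambda\sigma f(i,\sigma)$ is reliable for $T_i$, and solves every model of $T_i$ that is solved by some scientist reliable for $T_i$.

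The proof follows the method of [17, 18]. What matters here is that it applies to one model at a time.

*Proof:* A *candidate* is a pair $(\pi,\varphi)$, where $\pi$ is a universal formula, possibly with free variables, and
$$T_i\models\pi\to\forall x(Cx\leftrightarrow\varphi).$$
The candidates are recursively enumerable. In an environment via $g$, the formula $\pi$ is false under $g$ just in case finite data contradict one of its instances.

The scientist selects the first candidate so far enumerated that has not been refuted in this way. It conjectures the corresponding $\varphi$, conjoined with a tautology that records the candidate's position. If no candidate is available, it issues a formula that it has never used.

This scientist converges exactly when some candidate has $\pi$ true under $g$. Its limit is then correct in any model of $T_i$, so it is reliable.

Now suppose that a reliable $\Psi$ solves $\mathcal S\models T_i$. By the locking lemma [17, Lemma 9], there are $\sigma\in\mathrm{SEQ}$, a formula $\varphi$, and an assignment $p$ to the variables of $\sigma$, such that:

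- $\mathcal S\models\bigwedge\sigma[p]$;
- $\Psi(\gamma)=\varphi$ for every $\gamma\supseteq\sigma$ satisfiable in $\mathcal S$ by an extension of $p$.

Let $\Pi$ be the set of universal formulas in the variables of $\sigma$ that are true in $\mathcal S$ under $p$. Suppose that $p'$ satisfies $\Pi$ in a model $\mathcal U$ of $T_i$. Then $\mathcal U$ has an environment that begins with $\sigma$, via an assignment extending $p'$. Each of its initial segments is satisfiable in $\mathcal S$ over $p$, since otherwise $\Pi$ would deny it. So $\Psi$ converges to $\varphi$ on this environment. By reliability, $\varphi$ defines $C$ in $\mathcal U$.

By compactness and the Löwenheim–Skolem theorem, some finite conjunction $\pi$ of members of $\Pi$ makes $(\pi,\varphi)$ a candidate. For every $g$ onto the domain of $\mathcal S$, a substitution of variables makes $\pi$ true under $g$. So our scientist solves $\mathcal S$. ■

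Hence, if any reliable scientist solves $\mathrm{MIN}(T_i)$, this machine does. Reliable solvability is therefore a $\Pi^1_2$ statement, and forcing cannot change it.

## 6 Concluding remarks

The foregoing theorems show what a database gives up by closing its world. Over all its models, the existence of any successful scientist guarantees a successful program [17, Corollary 16]. Over its minimal models, that existence may turn on the number of constructible reals. The guarantee returns if the database insists on never stabilizing on a falsehood.

Two limits of these results should be stated. First, the dependence on forcing concerns arbitrary scientists. Solvability by machine is $\Pi^1_2$-complete, but it is the same in all forcing extensions. Second, our databases are artificial, since they encode arithmetic. This is also what makes them BC-solvable, for every element of a flagged minimal model has a name. Both points suggest further work.

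(23) OPEN QUESTION:

(a) Is there a finite database for which the BC-solvability of the minimal models can be changed by forcing?

(b) Does the dichotomy of Theorem (20) hold in ZFC for guarded sentences, or for sentences with two variables?
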